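\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newcommand{\SeqShare}{\textsc{SeqShare}}
\newcommand{\Mirror}{\textsc{Mirror}}
\newcommand{\cyc}{\operatorname{cyc}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newenvironment{psketch}{\par\noindent\textit{Proof Sketch.}\hspace*{0.5em}}{\hfill$\square$\par\medskip}

\title{When Shapley Fairness and Optimal Arrival Coexist:\\
A Domain Classification for Temporal Cooperative Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a temporal cooperative game, the worth of a group depends on the order in which its members arrive. For games that are known in advance, \citet{goyal} studied mechanisms that distribute worth as it is created, never reduce a reward, and make the optimal order best for every agent. They showed that these requirements can conflict with Shapley fairness, and asked for classes of games without the conflict. We settle this question for all classes in which each agent's marginal contribution is drawn freely from a \emph{domain}: a set of nonnegative functions closed under renaming, nonnegative linear combinations, and minors. Every game over a domain has a Shapley-fair mechanism meeting the three requirements if and only if the domain is \emph{pairwise}, meaning that each predecessor adds a fixed nonnegative amount to a newcomer's contribution. For pairwise games we give an explicit mechanism. Given an optimal order, it uses $O(n^2)$ operations to initialize and $O(n)$ per arrival. Conversely, a domain that allows any complementarity or substitutability between two predecessors, however weak, contains a counterexample. We also classify the domains that guarantee the three requirements without fairness. Finally, closure under sums cannot be dropped from the main theorem: if each newcomer benefits only from its best predecessor, a mechanism with all four properties can be computed in polynomial time.
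\end{abstract}

\section{Introduction}

Consider three laboratories that join a consortium one at a time, each building on work already done. Laboratory~2 creates value $4$ if Laboratory~1 has joined before it. Laboratory~3 creates value $6$ if Laboratory~2 has, and Laboratory~1 creates value $2$ if Laboratory~3 has. No order realizes all three benefits. The best order is $123$, in which Laboratory~1 gives up its own benefit. Paying each laboratory what it creates is fair on average over orders, but Laboratory~1 would then prefer to wait. Paying it to go first takes money from the others, and it is not clear that fairness can survive the transfer.

\citet{goyal} model such situations as \emph{temporal cooperative games} (TCGs) and propose three axioms. \emph{Sequential efficiency} (SE) asks that the worth created so far be paid out in full. \emph{Online individual rationality} (OIR) asks that no reward fall when a new agent joins. \emph{Incentive for optimal arrival} (I4OA) asks that every agent receive its largest reward in the optimal order. The nonnegative mechanisms with these properties form their class \SeqShare{}. One would also like \emph{Shapley fairness}: in a uniformly random order, each agent's expected reward should equal its expected marginal contribution.

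\citet{goyal} give games in which no member of \SeqShare{} is Shapley-fair. They leave open the search for classes of games on which the axioms coexist, and for classes on which a mechanism can be computed in time polynomial in the number of agents. For classical games, convexity is the standard condition that reconciles stability with the Shapley value \citep{shapley71}. We find the corresponding condition for TCGs. Under natural closure assumptions on the permitted marginal contributions, coexistence is guaranteed exactly when benefits add up over predecessors, as they do for the three laboratories.

\subsection{Our Contributions}

A \emph{domain} is a set of permitted nonnegative marginal-contribution functions, closed under renaming, nonnegative linear combinations, and minors (Definition~\ref{def:domain}). In a game over a domain, each agent may have any function from it.

\begin{itemize}[leftmargin=14pt,itemsep=2pt]
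\item We prove that every pairwise TCG has an exactly Shapley-fair mechanism in \SeqShare{} (Theorem~\ref{thm:mirror}). The benefits may form any nonnegatively weighted directed graph. Our mechanism, \Mirror{}, runs in polynomial time once an optimal order is given (Proposition~\ref{prop:time}).

\item We show that \SeqShare{} is nonempty for every game over a domain if and only if contributions depend only on the set of predecessors and are nondecreasing in that set (Theorem~\ref{thm:basis}).

\item Our main result is that \SeqShare{} contains a Shapley-fair mechanism for every game over a domain \emph{if and only if the domain is pairwise} (Theorem~\ref{thm:main}). The negative direction needs neither OIR nor nonnegative rewards, and it applies to arbitrarily weak three-agent interactions of either sign.

\item We show that the main result needs closure under sums. Games in which each newcomer benefits only from its best predecessor also have a Shapley-fair mechanism in \SeqShare{}. Both the mechanism and an optimal order are computable in polynomial time (Theorem~\ref{thm:best}).
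\end{itemize}

\subsection{Related Work}

Games with order-dependent worth go back to \citet{nowak}, whose value is our standard of fairness. \citet{sanchez} and \citet{brink} study other values for these games. The closest work is \citet{goyal}, from which we take the model, the axioms and the notion of a basis. Their impossibility results come from three-agent examples, and they leave open where the conflict disappears.

A parallel literature studies sequential arrivals when worth depends only on the set of agents. \citet{ge} introduced OIR and Shapley fairness together with an incentive to arrive early; see also \citet{zhang} and \citet{aziz}. \citet{lim} studies payments that discourage deferral, and \citet{cheng} restore stability at each arrival by subsidies. In those models all full orders have the same worth. The same holds for the convex games of \citet{shapley71}, where \citet{sprumont} supplies a mechanism with all four of our properties, and for the undirected graph games of \citet{deng}. Our pairwise games are the directed, nonnegative version of the latter, in which the benefits compete with one another.

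We borrow several ideas. For pairwise interactions, averaging the marginal contributions of an order and its reverse gives the Shapley value exactly; see \citet{mayer}, who credit Lundberg. Our task is to preserve this identity while capping rewards and paying online. We do so with the concave envelope familiar from isotonic regression \citep{barlow} and ironing \citep{myerson}. The sufficiency part of Theorem~\ref{thm:basis} adapts the marginal-vector arguments of \citet{shapley71} and \citet{bird}. Theorem~\ref{thm:best} uses arborescence duality \citep{edmonds,fulkerson}. Arborescences have been studied in cost sharing by \citet{dutta} and as an ordering problem by \citet{caragiannis}. The form of our main result follows maximal-domain theorems such as that of \citet{gul}.

\section{Preliminaries}
\label{sec:prelim}

Let $N$ be a set of $n$ agents. A \emph{sequence} $\rho$ lists distinct agents and may be empty. Its set of agents is $P(\rho)$, and it is \emph{full} if $P(\rho)=N$. We write $\sigma\tau$ for concatenation, $\rho+j$ for $\rho$ followed by $j$, $\rho|_A$ for the subsequence of agents in $A$, and $\rho^R$ for the reverse of $\rho$. The prefixes of $\rho$ include the empty sequence and $\rho$ itself, and $\rho_j$ is the prefix that ends just before $j$. For a vector $x$, put $x(A)=\sum_{j\in A}x_j$ and $x(\rho)=x(P(\rho))$.

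A TCG $\langle N,v\rangle$ assigns a worth $v(\rho)$ to each sequence, with $v(\emptyset)=0$ and nonnegative marginal contributions
\[
m_j(\rho)=v(\rho+j)-v(\rho).
\]
The game is known in advance. Fix a full sequence $\pi^*$ of maximum worth. The value of \citet{nowak}, called \textsc{Ext-Shap} by \citet{goyal}, is
\[
\psi_j(v)=\frac1{n!}\sum_{\pi\text{ full}}m_j(\pi_j).
\]
A \emph{mechanism} $\phi$ assigns a vector $\phi(\rho)$ of cumulative rewards to each sequence, with $\phi_j(\rho)=0$ for $j\notin P(\rho)$.

\begin{definition}[Axioms]
A mechanism $\phi$ satisfies
\begin{itemize}[leftmargin=14pt,itemsep=0pt]
\item \emph{SE} if $\sum_j\phi_j(\rho)=v(\rho)$ for all $\rho$;
\item \emph{OIR} if $\phi_j(\sigma)\le\phi_j(\rho)$ whenever $\sigma$ is a prefix of $\rho$ and $j\in P(\sigma)$;
\item \emph{I4OA} if $\phi_j(\rho)\le\phi_j(\pi^*)$ for all $\rho$ and $j$.
\end{itemize}
It belongs to \SeqShare{} if it is nonnegative and satisfies all three. It is \emph{Shapley-fair} if its average over all full sequences is $\psi(v)$.
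\end{definition}

\citet{goyal} define \SeqShare{} by an algorithm and prove that the two descriptions agree.

\begin{definition}[Basis]
A \emph{basis solution} is a vector $x$ with $x(N)=v(\pi^*)$ and $x(\rho)\ge v(\rho)$ for all $\rho$.
\end{definition}

We use the following facts from their work. Appendix~\ref{app:prelim} repeats the short proofs.

\begin{lemma}[\citealp{goyal}]
\label{lem:known}
Let $\langle N,v\rangle$ be a TCG.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item If $\phi$ satisfies SE and I4OA, then $\phi(\pi^*)$ is a basis solution. If $\phi$ is also Shapley-fair, then $\phi(\pi^*)\ge\psi(v)$.
\item If $\phi$ satisfies SE and $\phi(\rho)\le x$ for all $\rho$, where $x(N)=v(\pi^*)$, then $\phi$ satisfies I4OA.
\item \SeqShare{} is nonempty if and only if a basis solution exists.
\end{enumerate}
\end{lemma}

We describe a class of games by the ways in which a newcomer may depend on its predecessors. Take agent names from an infinite pool. A \emph{contribution function} is a nonnegative function $f$ on sequences such that $f(\rho)=f(\rho|_A)$ for some finite set $A$ and all $\rho$.

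\begin{definition}[Domain]
\label{def:domain}
A \emph{domain} $\mathcal D$ is a nonempty set of contribution functions closed under
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item bijective renaming of agents;
\item nonnegative linear combinations;
\item \emph{minors}: if $f\in\mathcal D$, $\sigma$ is a sequence and $A$ is a finite set disjoint from $P(\sigma)$, then $\tau\mapsto f(\sigma\,(\tau|_A))$ is in $\mathcal D$.
\end{enumerate}
A TCG is \emph{over $\mathcal D$} if each $m_j$ agrees with some member of $\mathcal D$ on all sequences from $N\setminus\{j\}$.
\end{definition}

Sums describe agents who work on several projects. Minors describe what remains after some agents have arrived and others have dropped out.

\begin{definition}[Increasing and Pairwise Functions]
A contribution function $f$ is \emph{increasing} if $f(\sigma)\le f(\tau)$ whenever $P(\sigma)\subseteq P(\tau)$. It is \emph{pairwise} if $f(\sigma)=u+\sum_{i\in P(\sigma)}a_i$ for some $u\ge0$ and $a_i\ge0$.
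\end{definition}

An increasing function depends only on the set of predecessors. The increasing functions form a domain, and the pairwise functions form a smaller one. The main text gives proof sketches, and the appendices give complete proofs.

\section{The \Mirror{} Mechanism for Pairwise Games}
\label{sec:mirror}

In a pairwise TCG there are numbers $u_j\ge0$ and $a_{ij}\ge0$ with
\[
m_j(\sigma)=u_j+\sum_{i\in P(\sigma)}a_{ij},
\qquad\text{so that}\qquad
\psi_j=u_j+\frac12\sum_{i\ne j}a_{ij}.
\]
Number the agents so that $\pi^*=12\cdots n$, and define
\begin{equation}
\label{eq:h}
h_j=\frac12\sum_{i<j}(a_{ij}-a_{ji}).
\end{equation}
This is half of the worth that is lost if $j$ jumps to the front of $\pi^*$. In the optimal order we will pay each agent $\psi_j+h_j$.

\begin{lemma}
\label{lem:cap}
In a pairwise TCG, $0\le h\le\psi$ and $\psi+h$ is a basis solution.
\end{lemma}
\begin{psketch}
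Compare $\pi^*$ with the order that starts with $\rho$ and continues as in $\pi^*$. Counting pairs gives $v(\rho)\le\psi(\rho)+h(\rho)$.
\end{psketch}

For $\theta\in[-1,1]$, define the excess of a sequence by
\[
K_\theta(\sigma)=v(\sigma)-\psi(\sigma)-\theta\,h(\sigma).
\]
Let $S_\theta(\rho)$ be the set of agents in the shortest prefix of $\rho$ that maximizes $K_\theta$. The \emph{promise} to an agent $j\in P(\rho)$ is
\begin{equation}
\label{eq:promise}
e_j(\rho)=\psi_j-h_j+h_j\int_{-1}^{1}\mathbf 1\{j\in S_\theta(\rho)\}\,d\theta ,
\end{equation}
and absent agents have promise $0$. Promises may exceed the worth created so far. \Mirror{} honors them as worth becomes available (Algorithm~\ref{alg:mirror}).

\begin{algorithm}[h]
\caption{\Mirror{}}
\label{alg:mirror}
\begin{algorithmic}[1]
\Require a pairwise TCG and an optimal order $\pi^*$
\State Compute $\psi$ and $h$, and set $\phi(\emptyset)=0$.
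\For{each arrival of an agent $j$ after the current sequence $\rho$}
\State Compute the unpaid promises $e(\rho+j)-\phi(\rho)$.
\State Divide $m_j(\rho)$ in proportion to them, paying nothing if they are all zero.
\State Add these payments to $\phi(\rho)$ to obtain $\phi(\rho+j)$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{example}
The three laboratories have $a_{12}=4$, $a_{23}=6$ and $a_{31}=2$. Thus $\psi=(1,2,3)$ and $h=(0,2,2)$. The final rewards are as follows.
\begin{center}
\begin{tabular}{lcc|cc|cc}
\toprule
$\pi$ & $123$ & $321$ & $231$ & $132$ & $312$ & $213$\\
$v(\pi)$ & $10$ & $2$ & $8$ & $4$ & $6$ & $6$\\
$\phi(\pi)$ & $(1,4,5)$ & $(1,0,1)$ & $(1,3,4)$ & $(1,1,2)$ & $(1,2,3)$ & $(1,2,3)$\\
\bottomrule
\end{tabular}
\end{center}
No laboratory does better than it does in $123$. The rewards in each order and its reverse average to $\psi$.
\end{example}

\subsection{Properties of \Mirror{}}

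\begin{lemma}
\label{lem:promise}
In a pairwise TCG, the promises satisfy:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $0\le e(\rho)\le\psi+h$, and $e(\rho)\le e(\rho+j)$ for $j\notin P(\rho)$;
\item $\sum_je_j(\rho)\ge v(\rho)$, with equality when $\rho$ is full;
\item $e(\pi)+e(\pi^R)=2\psi$ for every full $\pi$.
\end{enumerate}
\end{lemma}
\begin{psketch}
A new arrival can only lengthen the maximizing prefix. Summing \eqref{eq:promise} integrates the derivative of the maximum excess, and Lemma~\ref{lem:cap} controls that maximum at $\theta=\pm1$. Reversing the order and negating $\theta$ replaces each maximizing prefix by its complement.
\end{psketch}

\begin{theorem}
\label{thm:mirror}
For every pairwise TCG, \Mirror{} belongs to \SeqShare{} and is Shapley-fair. Moreover, $\phi(\pi)+\phi(\pi^R)=2\psi$ for every full sequence $\pi$.
\end{theorem}
\begin{psketch}
By Lemma~\ref{lem:promise}, the unpaid promises always cover the next contribution, and they are paid exactly when the last agent arrives.
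\end{psketch}

Fairness therefore holds for every distribution of full orders that is invariant under reversal. The theorem also extends to games with larger interactions, provided these are convex and independent of the order.

\begin{corollary}
\label{cor:convex}
Let $v$ be a pairwise TCG, and let $w:2^N\to\mathbb R$ be monotone and supermodular with $w(\emptyset)=0$. Then the TCG $\rho\mapsto v(\rho)+w(P(\rho))$ has a Shapley-fair mechanism in \SeqShare{}.
\end{corollary}

\subsection{Running Time of \Mirror{}}

\begin{prop}
\label{prop:time}
Given the weights of a pairwise TCG and an optimal order, \Mirror{} uses $O(n^2)$ arithmetic operations to initialize and $O(n)$ per arrival.
\end{prop}
\begin{psketch}
The integrals in \eqref{eq:promise} can be read from the slopes of the concave envelope of at most $n+1$ sorted points.
\end{psketch}

Finding $\pi^*$ is the linear ordering problem, which is NP-hard \citep{karp}. Computing any basis solution is NP-hard as well, since its coordinates sum to $v(\pi^*)$. Proposition~\ref{prop:time} shows that sharing the rewards adds only polynomial work to finding the best order.

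\section{Domains That Guarantee a Basis}
\label{sec:basis}

We now turn to necessity. Counterexamples are much easier to build when negative weights are allowed, so we first show how to simulate them inside a domain.

A \emph{signed game} is any real function $G$ on the sequences of a finite set, with $G(\emptyset)=0$. Its marginal contributions and its value $\psi(G)$ are defined as before. It is extended to further agents by ignoring them. Given a domain $\mathcal D$, call $G$ \emph{admissible} if each agent's marginal contribution differs from a member of $\mathcal D$ by a constant. Nonnegative combinations of admissible games are admissible.

The \emph{arc} $[s,t]$ is the game that equals $1$ if $s$ and $t$ both appear and $s$ comes first, and $0$ otherwise. In it, $t$ contributes $1$ when $s$ is present, and no other agent contributes.

\begin{lemma}
\label{lem:arc}
Suppose that every TCG over $\mathcal D$ has a basis solution. Then $f(\sigma+i)\ge f(\sigma)$ for all $f\in\mathcal D$, $\sigma$ and $i\notin P(\sigma)$. If $\mathcal D$ contains a nonconstant function, then arcs are admissible.
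\end{lemma}
\begin{psketch}
Take minors that depend on one agent. A decreasing minor gives a two-agent game with no basis.
\end{psketch}

\begin{definition}[Gadget]
A \emph{gadget} $(G,\sigma^*)$ on a finite set $U$ consists of a signed game
\[
G=G_0-\sum_{l=1}^L\lambda_l\,[s_l,t_l],
\]
where $G_0$ is admissible and each $\lambda_l>0$, and a full sequence $\sigma^*$ that maximizes $G$ among full sequences and places each $s_l$ before $t_l$. An agent is \emph{free} if it is none of the $s_l$ or $t_l$.
\end{definition}

\begin{lemma}[Subtraction]
\label{lem:subtract}
Suppose that arcs are admissible. For every gadget $(G,\sigma^*)$ on $U$ and every $\eta>0$, there is a TCG $v$ over $\mathcal D$ with the following properties. If $v$ has a basis solution, then some $y\in\mathbb R^U$ satisfies
\begin{equation}
\label{eq:y}
y(U)\le G(\sigma^*)\qquad\text{and}\qquad y(\rho)\ge G(\rho)-\eta\quad\text{for all }\rho .
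\end{equation}
If $v$ has a basis solution $x\ge\psi(v)$, then $y$ can be chosen so that, in addition, $y_j\ge\psi_j(G)$ for every free $j$.
\end{lemma}
\begin{psketch}
Place copies of $G_0$ on an $L$-dimensional discrete torus. Along direction $l$, add an arc from each copy of $t_l$ to the next copy of $s_l$. The result is a sum of copies of $G$ and of long directed cycles. Every order loses an arc on each cycle. We can place all these losses so that one chosen copy is free to follow any sequence.
\end{psketch}

\begin{theorem}
\label{thm:basis}
Let $\mathcal D$ be a domain. Then \SeqShare{} is nonempty for every TCG over $\mathcal D$ if and only if every function in $\mathcal D$ is increasing.
\end{theorem}
\begin{psketch}
For increasing functions, the marginal contributions along $\pi^*$ form a basis solution. If some $f\in\mathcal D$ depends on the order of the predecessors, then moving some predecessor to the front lowers $f$. This gives a gadget that is worth less than two of its disjoint parts together, and Lemma~\ref{lem:subtract} applies.
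\end{psketch}

\noindent\textsc{Remark.} \citet{goyal} give a convex TCG with no basis, and another with a basis but no Shapley-fair mechanism in \SeqShare{}. Their definition of convexity compares only nonempty predecessor sequences, and both examples have $v(2)>v(12)-v(1)$. These games are therefore not over the increasing domain. They neither contradict Theorem~\ref{thm:basis} nor decide whether that domain guarantees fairness.

\section{Domains That Guarantee Shapley Fairness}
\label{sec:main}

A domain of increasing functions that is not pairwise has a minor in which two predecessors interact. Adding arcs and rescaling then shows that, for some $0<|\varepsilon|\le1$, the games
\begin{equation}
\label{eq:g}
g(s,s';t)=[s,t]+[s',t]+\varepsilon\,[s,t]\,[s',t]
\end{equation}
are admissible. The predecessors are complements if $\varepsilon>0$ and substitutes if $\varepsilon<0$. Subtraction removes the linear part of $g$, so even a weak interaction can enforce a constraint on the optimal order. The next lemma builds the constraint that we need. When agents carry labels, $\sigma|_\alpha$ denotes the subsequence of agents carrying the label $\alpha$.

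\begin{lemma}
\label{lem:filter}
Suppose that arcs and the games \eqref{eq:g} are admissible, and let $r\ge2$. There is an integer-valued gadget $(F,\sigma_F)$ in which every agent carries exactly two labels from $\{0,*,1,\dots,r\}$, such that:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item it has an agent $p$ labeled $\{0,*\}$ and agents $q_l$ labeled $\{0,l\}$ for $1\le l\le r$, and $p$ precedes every $q_l$ in $\sigma_F$;
\item in every full sequence that maximizes $F$ among full sequences, at most one $q_l$ precedes $p$;
\item $\sum_\alpha F(\sigma_F|_\alpha)=2F(\sigma_F)$.
\end{enumerate}
\end{lemma}
\begin{psketch}
We sum terms on two or three agents, all of which are maximized by $\sigma_F$ and satisfy (iii). If two of the $q_l$ precede $p$, the terms cannot all be maximal.
\end{psketch}

Property (iii) says that the basis inequalities for the labels already exhaust the worth of $F$. We can thus give $F$ a large weight without creating any surplus for other agents.

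\begin{theorem}
\label{thm:main}
For a domain $\mathcal D$, the following are equivalent.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item Every function in $\mathcal D$ is pairwise.
\item Every TCG over $\mathcal D$ has a Shapley-fair mechanism in \SeqShare{}.
\item Every TCG over $\mathcal D$ has a Shapley-fair mechanism satisfying SE and I4OA.
\item Every TCG $v$ over $\mathcal D$ has a basis solution $x\ge\psi(v)$.
\end{enumerate}
\end{theorem}
\begin{psketch}
Theorem~\ref{thm:mirror} and Lemma~\ref{lem:known} give (a)$\Rightarrow$(b)$\Rightarrow$(c)$\Rightarrow$(d). For the converse, attach two or three free agents to the gadget of Lemma~\ref{lem:filter}. One gains from following the $q_l$. The others gain from following that agent, but are held in front of the $q_l$. The values $\psi_j$ of the free agents then exceed what the basis inequalities allow them, by a positive multiple of $|\varepsilon|r$ minus a constant. Take $r$ large and apply Lemma~\ref{lem:subtract}.
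\end{psketch}

In particular, fix any $0<|\varepsilon|\le1$, and consider the domain generated by $X+Y+\varepsilon XY$, where $X$ and $Y$ indicate the presence of two predecessors. Every game over it has a mechanism in \SeqShare{}, but some game has no Shapley-fair one.

\section{Beyond Domains: Best-Predecessor Games}
\label{sec:best}

In a \emph{best-predecessor game}, a newcomer builds on at most one earlier agent. There are weights $a_{ij}\ge0$, including stand-alone values $a_{0j}$, such that
\[
m_j(\sigma)=\max\{a_{ij}:i\in P(\sigma)\cup\{0\}\}.
\]
These functions are closed under renaming, scaling and minors, and they need not be pairwise. They are not closed under sums.

\begin{theorem}
\label{thm:best}
Every best-predecessor game has a Shapley-fair mechanism in \SeqShare{}. For rational weights, an optimal order and the rewards at any given sequence can be computed in time polynomial in $n$ and the bit length of the weights.
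\end{theorem}
\begin{psketch}
An optimal order corresponds to a maximum arborescence, whose dual solution is supported on a laminar family. Within each set of the family, later members pay the first member. The dual bounds every reward. Choosing the payments by a stationary distribution makes them cancel in expectation.
\end{psketch}

Theorem~\ref{thm:main} shows that this guarantee is lost once sums of such games are allowed.

\section{Conclusions and Future Work}

Domains fall into three groups. Pairwise domains guarantee SE, OIR, I4OA and Shapley fairness together. Other domains of increasing functions guarantee the first three, but not all four. The remaining domains do not even guarantee SE together with I4OA.

Our results have the following limits. \emph{(i)~Information.} The game is known in advance. \emph{(ii)~Scope.} The classification concerns guarantees for all games over a domain. It does not decide individual games, or classes that tie different agents' contributions together, as classical convex games do. \emph{(iii)~Size.} The counterexamples have many agents, and their size grows as the interaction weakens. \emph{(iv)~Computation.} \Mirror{} takes an optimal order as input.

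It remains open how many agents a counterexample needs as a function of $\varepsilon$, and which classes guarantee coexistence without closure under sums.

\begin{thebibliography}{99}

\bibitem[Aziz et~al.(2025)]{aziz}
H.~Aziz, Y.~Guo, and Z.~Sun. Participation incentives in online cooperative games. arXiv:2502.19791, 2025.

\bibitem[Barlow et~al.(1972)]{barlow}
R.~E. Barlow, D.~J. Bartholomew, J.~M. Bremner, and H.~D. Brunk. \emph{Statistical Inference under Order Restrictions}. Wiley, 1972.

\bibitem[Bird(1976)]{bird}
C.~G. Bird. On cost allocation for a spanning tree: A game theoretic approach. \emph{Networks}, 6, 1976.

\bibitem[Caragiannis and Rathi(2022)]{caragiannis}
I.~Caragiannis and N.~Rathi. Optimizing over serial dictatorships. arXiv:2202.08097, 2022.

\bibitem[Cheng and Tan(2026)]{cheng}
S.-F. Cheng and P.-J. Tan. Keeping the core: Dynamic fair and stable cost sharing for freight forwarding. arXiv:2612.21596, 2026.

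\bibitem[Deng and Papadimitriou(1994)]{deng}
X.~Deng and C.~H. Papadimitriou. On the complexity of cooperative solution concepts. \emph{Mathematics of Operations Research}, 19, 1994.

\bibitem[Dutta and Mishra(2012)]{dutta}
B.~Dutta and D.~Mishra. Minimum cost arborescences. \emph{Games and Economic Behavior}, 74, 2012.

\bibitem[Edmonds(1967)]{edmonds}
J.~Edmonds. Optimum branchings. \emph{Journal of Research of the National Bureau of Standards}, 71B, 1967.

\bibitem[Fulkerson(1974)]{fulkerson}
D.~R. Fulkerson. Packing rooted directed cuts in a weighted directed graph. \emph{Mathematical Programming}, 6, 1974.

\bibitem[Ge et~al.(2024)]{ge}
Y.~Ge, Y.~Zhang, D.~Zhao, Z.~G. Tang, H.~Fu, and P.~Lu. Incentives for early arrival in cooperative games. In \emph{AAMAS}, 2024.

\bibitem[Goyal et~al.(2025)]{goyal}
A.~Goyal, D.~Doshi, and S.~Nath. Sequential solution concepts in cooperative games with generalized characteristic functions. arXiv preprint, October 2025.

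\bibitem[Gul and Stacchetti(1999)]{gul}
F.~Gul and E.~Stacchetti. Walrasian equilibrium with gross substitutes. \emph{Journal of Economic Theory}, 87, 1999.

\bibitem[Karp(1972)]{karp}
R.~M. Karp. Reducibility among combinatorial problems. In \emph{Complexity of Computer Computations}, 1972.

\bibitem[Lim(2026)]{lim}
T.~Lim. Stable allocations, unstable payment paths: The Shapley value and voluntary coalition formation. arXiv:2609.20421, 2026.

\bibitem[Mayer and W\"uthrich(2025)]{mayer}
M.~Mayer and M.~V. W\"uthrich. Shapley values: Paired-sampling approximations. arXiv:2508.12947, 2025.

\bibitem[Myerson(1981)]{myerson}
R.~B. Myerson. Optimal auction design. \emph{Mathematics of Operations Research}, 6, 1981.

\bibitem[Nowak and Radzik(1994)]{nowak}
A.~S. Nowak and T.~Radzik. The Shapley value for $n$-person games in generalized characteristic function form. \emph{Games and Economic Behavior}, 6, 1994.

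\bibitem[S\'anchez and Berganti\~nos(1997)]{sanchez}
E.~S\'anchez and G.~Berganti\~nos. On values for generalized characteristic functions. \emph{OR Spektrum}, 19, 1997.

\bibitem[Shapley(1971)]{shapley71}
L.~S. Shapley. Cores of convex games. \emph{International Journal of Game Theory}, 1, 1971.

\bibitem[Sprumont(1990)]{sprumont}
Y.~Sprumont. Population monotonic allocation schemes for cooperative games with transferable utility. \emph{Games and Economic Behavior}, 2, 1990.

\bibitem[van~den Brink et~al.(2014)]{brink}
R.~van~den Brink, E.~Gonz\'alez-Arang\"uena, C.~Manuel, and M.~del Pozo. Order monotonic solutions for generalized characteristic functions. \emph{European Journal of Operational Research}, 238, 2014.

\bibitem[Zhang et~al.(2024)]{zhang}
J.~Zhang, Y.~Zhang, Y.~Ge, D.~Zhao, H.~Fu, Z.~G. Tang, and P.~Lu. Incentives for early arrival in cost sharing. arXiv:2410.18586, 2024.

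\end{thebibliography}

\appendix

\section{Appendix to Section~\ref{sec:prelim}}
\label{app:prelim}

\subsection{Proof of Lemma~\ref{lem:known}}
\begin{proof}
(i) Let $x=\phi(\pi^*)$. SE gives $x(N)=v(\pi^*)$. SE and I4OA give $v(\rho)=\sum_{j\in P(\rho)}\phi_j(\rho)\le x(\rho)$. Averaging $\phi(\pi)\le x$ over full sequences proves the second claim.

(ii) The vectors $\phi(\pi^*)\le x$ have the same sum, so they are equal.

(iii) Necessity follows from (i). Conversely, a basis solution has $x_j\ge v(j)\ge0$. When $j$ arrives after $\rho$, divide $m_j(\rho)$ among the agents present without taking any reward above $x$. This is possible because the total room is $x(\rho+j)-v(\rho)\ge m_j(\rho)$. The resulting mechanism is nonnegative and satisfies SE and OIR, and (ii) gives I4OA.
\end{proof}

\section{Appendix to Section~\ref{sec:mirror}}

\subsection{Proof of Lemma~\ref{lem:cap}}
\begin{proof}
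Moving $j$ to the front of $\pi^*$ changes the worth by $-2h_j$, so $h_j\ge0$. The inequality $h_j\le\psi_j$ follows from nonnegativity of the weights. Put $x=\psi+h$, so that
\begin{equation}
\label{eq:x}
x_j=u_j+\sum_{i<j}\Bigl(a_{ij}-\frac{a_{ji}}2\Bigr)+\sum_{i>j}\frac{a_{ij}}2 .
\end{equation}
Fix $\rho$, and let $S=P(\rho)$ and $T=N\setminus S$. Let $A^+=\sum a_{ts}$ and $A^-=\sum a_{st}$, where both sums range over $s\in S$ and $t\in T$ with $t<s$.

Compare $\pi^*$ with the full sequence $\rho\,(\pi^*|_T)$. They agree on pairs inside $T$, and on pairs $s\in S$, $t\in T$ with $s<t$. Optimality of $\pi^*$ therefore gives
\[
v(\rho)+A^-\le v(\pi^*|_S)+A^+ .
\]
Now sum \eqref{eq:x} over $S$. A pair $i<j$ inside $S$ contributes $a_{ij}$. A pair $t<s$ contributes $a_{ts}-a_{st}/2$, and a pair $s<t$ contributes $a_{ts}/2\ge0$. Hence
\[
x(S)\ge v(\pi^*|_S)+A^+-A^-/2\ge v(\rho).
\]
For $S=N$, the same count gives $x(N)=v(\pi^*)$.
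\end{proof}

\subsection{Proof of Lemma~\ref{lem:promise}}
\begin{proof}
(i) The integral in \eqref{eq:promise} lies in $[0,2]$, and $0\le h\le\psi$. This gives the bounds. Passing from $\rho$ to $\rho+j$ adds one prefix, which is longer than all the others. Thus $S_\theta(\rho)\subseteq S_\theta(\rho+j)$, and no promise decreases.

For the other parts we need an identity. Let $\pi=\sigma\tau$ be full. Every other agent precedes $j$ in exactly one of $\pi$ and $\pi^R$, so the marginal contributions of $j$ in these orders sum to $2\psi_j$. The sequence $\tau^R$ is a prefix of $\pi^R$, and summing over its agents gives
\[
v(\tau^R)=2\psi(\tau)-\bigl(v(\pi)-v(\sigma)\bigr).
\]
Subtracting $\psi(\tau)-\theta h(\tau)$ from both sides yields
\begin{equation}
\label{eq:reflect}
K_{-\theta}(\tau^R)=K_\theta(\sigma)-K_\theta(\pi).
\end{equation}

(ii) Let $M_\rho(\theta)$ be the maximum of $K_\theta$ over the prefixes of $\rho$. It is a maximum of finitely many affine functions of $\theta$. Outside a finite set of values of $\theta$, every maximizing prefix $\sigma$ therefore has $h(\sigma)=-M_\rho'(\theta)$. Summing \eqref{eq:promise} gives
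\[
\sum_je_j(\rho)=\psi(\rho)-h(\rho)+M_\rho(-1)-M_\rho(1).
\]
By Lemma~\ref{lem:cap}, $K_1\le0$ on all sequences. Since $K_1(\emptyset)=0$, we have $M_\rho(1)=0$. Also
\[
M_\rho(-1)\ge K_{-1}(\rho)=v(\rho)-\psi(\rho)+h(\rho),
\]
which proves the inequality. If $\rho=\pi$ is full, then \eqref{eq:reflect} with $\theta=-1$ shows that $K_{-1}(\sigma)-K_{-1}(\pi)=K_1(\tau^R)\le0$ for every prefix $\sigma$. Thus $M_\pi(-1)=K_{-1}(\pi)$, and equality holds.

(iii) If $h_j=0$, both promises equal $\psi_j$. Suppose $h_j>0$. For all but finitely many $\theta$, the prefixes of $\pi$ that maximize $K_\theta$ have the same value of $h$. They are nested, so $j$ belongs to all of them or to none. By \eqref{eq:reflect}, the agent sets of the prefixes of $\pi^R$ that maximize $K_{-\theta}$ are exactly their complements. Hence $j$ belongs to exactly one of $S_\theta(\pi)$ and $S_{-\theta}(\pi^R)$. The two integrals in \eqref{eq:promise} thus sum to $2$, and $e_j(\pi)+e_j(\pi^R)=2(\psi_j-h_j)+2h_j=2\psi_j$.
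\end{proof}

\subsection{Proof of Theorem~\ref{thm:mirror}}
\begin{proof}
We show by induction that $0\le\phi(\rho)\le e(\rho)$ and $\sum_i\phi_i(\rho)=v(\rho)$. This holds for the empty sequence. Suppose that it holds for $\rho$ and that $j$ arrives. By Lemma~\ref{lem:promise}(i), the unpaid promises $e(\rho+j)-\phi(\rho)$ are nonnegative. By Lemma~\ref{lem:promise}(ii), their sum is at least $v(\rho+j)-v(\rho)=m_j(\rho)$. Proportional division therefore pays out exactly $m_j(\rho)$, and gives each agent between zero and its unpaid promise. This completes the induction and proves nonnegativity, SE and OIR.

Since $\phi(\rho)\le\psi+h$, Lemmas~\ref{lem:cap} and~\ref{lem:known}(ii) give I4OA. For full $\pi$, the vectors $\phi(\pi)\le e(\pi)$ both sum to $v(\pi)$, so they are equal. Lemma~\ref{lem:promise}(iii) gives $\phi(\pi)+\phi(\pi^R)=2\psi$. Averaging over $\pi$ proves Shapley fairness.
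\end{proof}

\subsection{Proof of Corollary~\ref{cor:convex}}
\begin{proof}
Following \citet{sprumont}, for $j\in S$ let $\chi_j(S)$ be the expectation of $w((Q\cap S)\cup\{j\})-w(Q\cap S)$, where $Q$ is the predecessor set of $j$ in a uniformly random full order. Put $\chi_j(S)=0$ for $j\notin S$. This is the Shapley value of $w$ restricted to $S$. It sums to $w(S)$, is nonnegative by monotonicity, and is nondecreasing in $S$ by supermodularity.

Adding $w$ does not change the optimal full orders, and it adds $\chi(N)$ to $\psi$. Hence, with $\phi$ from Theorem~\ref{thm:mirror}, the mechanism $\phi(\rho)+\chi(P(\rho))$ has all the required properties.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:time}}
\begin{proof}
The vectors $\psi$ and $h$ take $O(n^2)$ operations, and each new marginal contribution takes $O(n)$. Consider the points $(h(\sigma),\,v(\sigma)-\psi(\sigma))$ for the prefixes $\sigma$ of $\rho$. They are sorted by first coordinate, so one scan computes their upper concave envelope in $O(n)$ operations.

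If $h_j>0$, the envelope has a constant slope $s_j$ on $[h(\rho_j),\,h(\rho_j)+h_j]$. Agent $j$ belongs to $S_\theta(\rho)$ when $\theta<s_j$, and does not when $\theta>s_j$. Thus
\[
e_j(\rho)=\psi_j+h_j\max\{-1,\min\{1,s_j\}\}.
\]
A present agent with $h_j=0$ has promise $\psi_j$. The proportional division takes $O(n)$ further operations.
\end{proof}

\section{Appendix to Section~\ref{sec:basis}}

\subsection{Proof of Lemma~\ref{lem:arc}}
\begin{proof}
Let $u=f(\sigma)$ and $\delta=f(\sigma+i)-f(\sigma)$. The minor with prefix $\sigma$ and $A=\{i\}$ equals $u+\delta$ when $i$ is present and $u$ otherwise. Give each of two agents a copy of this minor that depends on the other agent. Then $v(1)=v(2)=u$ and $v(12)=v(21)=2u+\delta$. A basis solution requires $\delta\ge0$.

If $f$ is nonconstant, some choice of $\sigma$ and $i$ has $\delta\ne0$, and hence $\delta>0$. Dividing the minor by $\delta$ shows that arcs are admissible.
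\end{proof}

\subsection{Proof of Lemma~\ref{lem:subtract}}
\begin{proof}
Let $\Lambda=\sum_l\lambda_l$, and choose an integer $k\ge2$ with $\Lambda/k\le\eta$. For $j\in U$, let $\gamma_j$ be the sum of $\lambda_l$ over all $l$ with $j\in\{s_l,t_l\}$. Then $\gamma(U)=2\Lambda$, and $\gamma_j=0$ for free $j$.

\emph{Step 1: the game.} For each $z\in\{1,\dots,k\}^L$ take a copy $U^z=\{j^z:j\in U\}$ of the agents, with copies $G^z$ and $G_0^z$ of the games. Let $z\oplus l$ be $z$ with its $l$th coordinate increased by one, cyclically. Define
\begin{align*}
V&=\sum_zG_0^z+\sum_l\lambda_l\sum_z[t_l^z,s_l^{z\oplus l}]\\
&=\sum_zG^z+\sum_l\lambda_l\sum_z\Bigl([s_l^z,t_l^z]+[t_l^z,s_l^{z\oplus l}]\Bigr).
\end{align*}
The first expression shows that $V$ is admissible. Thus $v(\rho)=V(\rho)+\kappa(\rho)$ is a TCG over $\mathcal D$ for some vector $\kappa$. Passing from $V$ to $v$ shifts both $\psi$ and all basis solutions by $\kappa$, so we may work with $V$.

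In the second expression, the arcs with index $l$ form $k^{L-1}$ directed cycles of length $2k$. Say that a sequence \emph{realizes} an arc if the arc has value $1$ on it. No sequence realizes every arc of a cycle. Hence on full sequences
\[
V\le V^*:=k^LG(\sigma^*)+k^{L-1}(2k-1)\Lambda .
\]

\emph{Step 2: lifting a sequence.} Let $o=(k,\dots,k)$ and let $\rho$ be any sequence from $U$. We build a sequence $\hat\rho$ whose restriction to the copy $o$ is $\rho$ and whose restriction to every other copy is $\sigma^*$.

For each $l$, let $Q_l$ list the $k-1$ copies that differ from $o$ exactly in coordinate $l$, in increasing order of that coordinate. The sequence $\hat\rho$ begins with all copies that differ from $o$ in at least two coordinates, in lexicographic order. It continues with $\rho$ on the copy $o$. We insert $Q_l$ immediately before $s_l^o$ if $s_l\in P(\rho)$, and at the very end otherwise. Blocks inserted at the same place are listed in any order.

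Consider a cycle with index $l$ that avoids the copy $o$. Its copies with $z_l<k$ lie in the first part of $\hat\rho$, in increasing order of $z_l$. Its copy with $z_l=k$ comes after them, either in the first part or in some block $Q_{l'}$. So $\hat\rho$ realizes $2k-1$ of its arcs.

Now consider the cycle with index $l$ through $o$. Its $2k-3$ arcs inside $Q_l$ are realized. The other three lead from $Q_l$ to $s_l^o$, from $s_l^o$ to $t_l^o$, and from $t_l^o$ to $Q_l$. The first is realized exactly when $s_l\in P(\rho)$. If $t_l\notin P(\rho)$, neither of the other two is realized. If $t_l\in P(\rho)$, exactly one is, because $t_l^o$ comes either before $Q_l$ or after $s_l^o$, and not both. This cycle therefore has $2k-3+|\{s_l,t_l\}\cap P(\rho)|$ realized arcs.

Writing $R=U\setminus P(\rho)$, we conclude that
\begin{equation}
\label{eq:lift}
V(\hat\rho)=V^*-G(\sigma^*)+G(\rho)-\gamma(R).
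\end{equation}
Taking $\rho=\sigma^*$ shows that $V^*$ is the maximum of $V$ over full sequences.

\emph{Step 3: projecting a basis solution.} The game $V$ is invariant under cyclic translations of the coordinates of $z$. Given a basis solution $x$, average it over these translations. This preserves the basis conditions, and it preserves $x\ge\psi(V)$ if that holds. We may thus write $x_{j^z}=y_j+\gamma_j$, independently of $z$. Then
\[
y(U)=V^*/k^L-2\Lambda=G(\sigma^*)-\Lambda/k .
\]
The basis inequality for $\hat\rho$ is $V^*-y(R)-\gamma(R)\ge V(\hat\rho)$. By \eqref{eq:lift}, it says that $y(R)\le G(\sigma^*)-G(\rho)$. Hence $y(\rho)\ge G(\rho)-\Lambda/k$, proving \eqref{eq:y}.

Finally, if $j$ is free, the marginal contribution of $j^z$ in $V$ equals that in $G^z$. A uniformly random order restricts to a uniformly random order of $U^z$, so $\psi_{j^z}(V)=\psi_j(G)$. If $x\ge\psi(V)$, then $y_j=x_{j^z}\ge\psi_j(G)$.
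\end{proof}

\subsection{Proof of Theorem~\ref{thm:basis}}
\begin{proof}
By Lemma~\ref{lem:known}(iii), it suffices to consider basis solutions.

($\Leftarrow$) Let $x_j=m_j(\pi^*_j)$, so that $x(N)=v(\pi^*)$. Given $\rho$, let $T=N\setminus P(\rho)$. In the full sequence $\rho\,(\pi^*|_T)$, every agent in $T$ keeps all the predecessors that it has in $\pi^*$. Hence $v(\pi^*)\ge v(\rho)+x(T)$, that is, $x(\rho)\ge v(\rho)$.

($\Rightarrow$) Constant functions are increasing, so assume that $\mathcal D$ contains a nonconstant function. By Lemma~\ref{lem:arc}, arcs are admissible and appending an agent never lowers a function in $\mathcal D$. It remains to prove that every $f\in\mathcal D$ depends only on the set of predecessors.

Suppose that $f$ does not. Any ordering of a set can be reached from any other by repeatedly moving an agent to the front, so some such move lowers $f$. Thus there are a nonempty sequence $\sigma$, an agent $i\notin P(\sigma)$, and an insertion $\tau$ of $i$ into $\sigma$ with
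\[
\delta:=f(\tau)-f(i\sigma)>0 .
\]
Choose $\tau$ to maximize $f$ among all insertions of $i$ into $\sigma$. Let $s$ be the first agent of $\sigma$. It precedes $i$ in $\tau$, since $\delta>0$.

Take a new agent $j$, and put $U=P(\tau)\cup\{j\}$. Let $H$ be the game on $U$ in which $j$ contributes according to $f$ and the others contribute zero. Let $C$ be the sum of the arcs between consecutive agents of $\sigma+j$. Define
\[
G=H+WC-\delta\,[s,i]-\bigl(f(\tau)-f(\sigma)\bigr)[i,j].
\]
For large $W$, every full sequence that maximizes $G$ among full sequences is an insertion of $i$ into $\sigma+j$. If $i$ is first or last, the worth is $G(\sigma+j)-\delta$. Any other insertion has the form $\tau'+j$ and worth $G(\sigma+j)-\delta+f(\tau')-f(\tau)$. Therefore $\sigma^*=\tau+j$ is a maximizer, and
\[
G(\sigma^*)=G(\sigma+j)-\delta .
\]
Both $[s,i]$ and $[i,j]$ are realized by $\sigma^*$. So $(G,\sigma^*)$ is a gadget, whatever the sign of $f(\tau)-f(\sigma)$.

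Apply Lemma~\ref{lem:subtract} with $\eta<\delta/2$. Since $G(i)=0$, the resulting vector satisfies
\[
G(\sigma+j)-\delta\ge y(U)=y(\sigma+j)+y_i\ge G(\sigma+j)-2\eta ,
\]
a contradiction.
\end{proof}

\section{Appendix to Section~\ref{sec:main}}

We write $s\prec t$ when $s$ precedes $t$ in the full sequence under consideration.

\subsection{Proof of Lemma~\ref{lem:filter}}
\begin{proof}
By \eqref{eq:g},
\begin{equation}
\label{eq:product}
\operatorname{sign}(\varepsilon)\,[s,t][s',t]=|\varepsilon|^{-1}\bigl(g(s,s';t)-[s,t]-[s',t]\bigr).
\end{equation}
In each case below, $F$ is a sum of integer-valued terms built from arcs and from products with the sign of $\varepsilon$. Every arc that occurs is realized by $\sigma_F$, and $\sigma_F$ maximizes each term among full sequences. By \eqref{eq:product}, $(F,\sigma_F)$ is then a gadget. A full sequence maximizes $F$ only if it maximizes every term. We check (iii) term by term. The indices $l\ne l'$ range over $\{1,\dots,r\}$.

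\medskip
\emph{Case 1: $\varepsilon>0$.} Besides $p$ and the $q_l$, take agents $\bar q_l$ labeled $\{0,l\}$. The sequence $\sigma_F$ lists all $\bar q_l$, then $p$, then all $q_l$. The terms are
\[
[\bar q_l,q_l]\quad\text{for each }l,
\qquad
[\bar q_{l'},q_l]\,\bigl([p,q_l]-1\bigr)\quad\text{for each ordered pair }l\ne l' .
\]
Their maximum values are $1$ and $0$, respectively.

If all terms are maximal, then $\bar q_l\prec q_l$, and $q_l\prec p$ implies $q_l\prec\bar q_{l'}$. If both $q_l$ and $q_{l'}$ preceded $p$, we would have $q_l\prec\bar q_{l'}\prec q_{l'}\prec\bar q_l\prec q_l$. This proves (ii).

The first term equals $1$ on $\sigma_F|_0$ and $\sigma_F|_l$, and $0$ on the other restrictions. The second equals $0$ on every restriction: only the label $0$ is shared by $\bar q_{l'}$ and $q_l$, and $p$ precedes $q_l$ in $\sigma_F|_0$. This proves (iii).

\medskip
\emph{Case 2: $\varepsilon<0$.} The sequence $\sigma_F$ lists the following four groups from left to right, in any order within each group. There is one agent $w_{ll'}=w_{l'l}$ for each unordered pair.
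\begin{center}
\begin{tabular}{lcc|c|cc|c}
\toprule
agents & $\bar q_l$ & $\bar d_l$ & $p$ & $q_l$ & $d_l$ & $w_{ll'}$\\
labels & $\{0,l\}$ & $\{*,l\}$ & $\{0,*\}$ & $\{0,l\}$ & $\{*,l\}$ & $\{l,l'\}$\\
\bottomrule
\end{tabular}
\end{center}
Define $\cyc(a,b,c)=[a,b]+[b,c]-[a,c]$. On a full sequence, it equals $1$ if the three agents appear as $abc$, $bca$ or $cab$, and it equals $0$ otherwise. The terms are:
\begin{enumerate}[label=(T\arabic*),itemsep=0pt]
\item $[\bar q_l,q_l]$ and $[\bar d_l,d_l]$, for each $l$;
\item $\cyc(\bar d_{l'},p,q_l)$, $\cyc(\bar q_l,p,d_{l'})$ and $\cyc(p,q_l,w_{ll'})$, for each ordered pair $l\ne l'$;
\item $[d_l,w_{ll'}]+[d_{l'},w_{ll'}]-[d_l,w_{ll'}][d_{l'},w_{ll'}]$, for each unordered pair.
\end{enumerate}
Each has maximum value $1$ on full sequences.

Suppose that all terms equal $1$ and that $q_l\prec p$. Let $l'\ne l$. The first term of (T2) gives $q_l\prec\bar d_{l'}\prec p$. By (T1), $\bar q_l\prec q_l\prec\bar d_{l'}\prec d_{l'}$. The second term of (T2) now forces $\bar q_l\prec p\prec d_{l'}$. The third forces $q_l\prec w_{ll'}\prec p$. Hence $w_{ll'}\prec d_{l'}$. If also $q_{l'}\prec p$, the same argument gives $w_{ll'}\prec d_l$, and then (T3) equals $0$. This proves (ii).

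For (iii), we must show that each term sums to $2$ over the restrictions $\sigma_F|_\alpha$. An arc realized by $\sigma_F$ sums to the number of labels shared by its endpoints. In (T1), that number is $2$. In each term $\cyc(a,b,c)$ of (T2), $a$ and $b$ share one label, $b$ and $c$ share one, and $a$ and $c$ share none. In (T3), the endpoints of each arc share one label, and the product vanishes because no label is common to all three agents.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Theorem~\ref{thm:mirror} gives (a)$\Rightarrow$(b). The implication (b)$\Rightarrow$(c) is immediate, and Lemma~\ref{lem:known}(i) gives (c)$\Rightarrow$(d). Suppose that (d) holds and that some $f\in\mathcal D$ is not pairwise.

\emph{Step 1: an interaction.} By Theorem~\ref{thm:basis}, $f$ is an increasing set function. It is not constant, so arcs are admissible by Lemma~\ref{lem:arc}. If all the differences
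\[
\varepsilon_0=f(S\cup\{s,s'\})-f(S\cup\{s\})-f(S\cup\{s'\})+f(S),\qquad s\ne s',\quad s,s'\notin S,
\]
were zero, then $f$ would be affine with nonnegative coefficients, and hence pairwise. So $f$ has a minor $u+\alpha X+\alpha'Y+\varepsilon_0XY$ with $\varepsilon_0\ne0$, where $X$ and $Y$ indicate the presence of $s$ and $s'$. Add arcs to raise both linear coefficients to $\max\{\alpha,\alpha',|\varepsilon_0|\}$, and divide by this number. This shows that the games \eqref{eq:g} are admissible for some $0<|\varepsilon|\le1$.

\emph{Step 2: adding free agents.} Take $(F,\sigma_F)$ from Lemma~\ref{lem:filter}, for a large $r$ to be fixed below. Add a set $B$ of new agents, each carrying only the label $0$. Let $B=\{b,b',c\}$ if $\varepsilon>0$, and $B=\{b,c\}$ if $\varepsilon<0$. Let $U$ be the set of all agents. Obtain $\sigma^*$ from $\sigma_F$ by inserting $B\setminus\{c\}$ immediately after $p$ and appending $c$.

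In a full sequence, let $\nu(j)$ be the number of agents $q_l$ that precede $j$. Call the sequence \emph{regular} if $\nu(p)\le1$. For $j\in B\setminus\{c\}$, define the game
\[
T_j=[p,j]+\sum_{l=1}^r\bigl([j,q_l]-[p,q_l]\bigr).
\]
On full sequences, $T_j=[p,j]+\nu(p)-\nu(j)$, and $T_j(\sigma^*)=1$. On regular sequences,
\begin{equation}
\label{eq:T}
T_j\le1,\qquad\text{and}\qquad T_j+\nu(c)\le2\ \text{ if }c\prec j .
\end{equation}
Indeed, if $p\prec j$ then $\nu(p)\le\nu(j)$, and otherwise $T_j\le\nu(p)\le1$. The second inequality follows from $\nu(c)\le\nu(j)$.

We next choose $r$ and a game $J$ such that
\begin{equation}
\label{eq:goal}
J\le J(\sigma^*)\ \text{ on regular sequences},
\qquad\text{and}\qquad
\sum_{j\in B}\psi_j(J)>J(\sigma^*).
\end{equation}
In computing $\psi$, note that an arc $[s,t]$ gives $1/2$ to $t$, that $g(s,s';t)$ gives $1+\varepsilon/3$ to $t$, and that neither gives anything to other agents.

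\emph{Step 3: complements.} If $\varepsilon>0$, put $\omega=(r-1)/(2+\varepsilon)$ and
\[
J=T_b+T_{b'}+\sum_{l=1}^r[q_l,c]+\omega\bigl(g(b',c;b)+g(b,c;b')\bigr).
\]
Then $J(\sigma^*)=2+r+\omega$. Consider a regular sequence. If $c$ follows both $b$ and $b'$, the two $g$-terms sum to $1$, so $J\le2+r+\omega$. Otherwise \eqref{eq:T} gives $T_b+T_{b'}+\nu(c)\le3$. The $g$-term of the earlier of $b$ and $b'$ is at most $1$, and the other is at most $2+\varepsilon$. Thus
\[
J\le3+\omega(3+\varepsilon)=2+r+\omega .
\]
Moreover,
\[
\sum_{j\in B}\psi_j(J)-J(\sigma^*)
=1+\frac r2+2\omega\Bigl(1+\frac\varepsilon3\Bigr)-(2+r+\omega)
=\frac{\omega\varepsilon}6-\frac32 ,
\]
which is positive for large $r$. This proves \eqref{eq:goal}.

\emph{Step 4: substitutes.} If $\varepsilon<0$, put $\omega=r(1+\varepsilon/2)-1\ge0$ and
\[
J=T_b+H+\omega\,[c,b],
\qquad
H=\frac1{r-1}\sum_{l<l'}g(q_l,q_{l'};c).
\]
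Since $-1\le\varepsilon<0$, each $g$-term is at most the sum of its two arcs, and at most $2+\varepsilon$. Hence $H\le\nu(c)$ and $H\le\omega+1$ on full sequences, and $J(\sigma^*)=\omega+2$. Consider a regular sequence. If $b\prec c$, then $J\le1+(\omega+1)$. If $c\prec b$, then \eqref{eq:T} gives $J\le T_b+\nu(c)+\omega\le\omega+2$. Moreover,
\[
\sum_{j\in B}\psi_j(J)-J(\sigma^*)
=\frac12+\frac\omega2+\frac r2\Bigl(1+\frac\varepsilon3\Bigr)-(\omega+2)
=\frac{r|\varepsilon|}{12}-1 ,
\]
which is positive for large $r$. This proves \eqref{eq:goal} in this case as well.

\emph{Step 5: the contradiction.} Let $G=WF+J$, where $W$ exceeds the difference between the largest and smallest values of $J$. Since $F$ is integer-valued, a maximizer of $G$ among full sequences also maximizes $F$, and so is regular by Lemma~\ref{lem:filter}(ii). By \eqref{eq:goal}, $\sigma^*$ is such a maximizer. The subtracted arcs of $G$ are those of $F$ and the arcs $[p,q_l]$. All are realized by $\sigma^*$, and none has an endpoint in $B$. Thus $(G,\sigma^*)$ is a gadget in which the agents of $B$ are free. These agents do not occur in $F$, so $\psi_j(G)=\psi_j(J)$ for $j\in B$.

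Every agent that occurs in $J$ carries the label $0$, and no two of them share another label. Hence $J(\sigma^*|_0)=J(\sigma^*)$, and $J(\sigma^*|_\alpha)=0$ for $\alpha\ne0$. With Lemma~\ref{lem:filter}(iii), this gives
\[
\sum_\alpha G(\sigma^*|_\alpha)=2G(\sigma^*)-J(\sigma^*).
\]
Fix $\eta>0$. By (d) and Lemma~\ref{lem:subtract}, some $y$ satisfies \eqref{eq:y} and has $y_j\ge\psi_j(J)$ for $j\in B$. Agents in $B$ carry one label and all other agents carry two. Summing \eqref{eq:y} over the $r+2$ restrictions $\sigma^*|_\alpha$ therefore yields
\[
2G(\sigma^*)-y(B)\ \ge\ 2y(U)-y(B)\ \ge\ 2G(\sigma^*)-J(\sigma^*)-(r+2)\eta .
\]
It follows that $\sum_{j\in B}\psi_j(J)\le y(B)\le J(\sigma^*)+(r+2)\eta$. For small $\eta$, this contradicts \eqref{eq:goal}.
\end{proof}

\section{Appendix to Section~\ref{sec:best}}

\subsection{Proof of Theorem~\ref{thm:best}}

We use the following theorem of \citet{edmonds} and \citet{fulkerson}. Give nonnegative costs to the arcs of the complete directed graph on $N\cup\{0\}$. There is a laminar family $\mathcal L$ of nonempty subsets of $N$, with weights $\beta_C>0$, that has two properties. First, $\sum_C\beta_C$ is the minimum cost of a spanning arborescence rooted at $0$. Second, the cost of each arc from $i$ to $j$ is at least the total weight of the sets that contain $j$ but not $i$. For rational costs, the family, its weights and an optimal arborescence are computable in polynomial time.

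\begin{proof}
\emph{Step 1: the dual bound.} Linking each agent to a best choice among its predecessors and the root turns a full sequence into an arborescence of the same weight. Conversely, a topological order of an arborescence has worth at least its weight. Thus $v(\pi^*)$ is the maximum weight of an arborescence, and such an arborescence yields an optimal order.

Let $M_j=\max_ia_{ij}$, and apply the cited theorem with costs $M_j-a_{ij}$. Then
\[
v(\pi^*)=\sum_jM_j-\sum_{C\in\mathcal L}\beta_C .
\]
When $j$ arrives after $\sigma$, call a set $C\in\mathcal L$ containing $j$ \emph{new} if it is disjoint from $P(\sigma)$, and \emph{old} otherwise. Define
\[
\bar m_j(\sigma)=M_j-\sum_{C\text{ new}}\beta_C .
\]
No new set contains any $i\in P(\sigma)\cup\{0\}$. Hence $a_{ij}\le\bar m_j(\sigma)$ for all such $i$, and so $m_j(\sigma)\le\bar m_j(\sigma)$. The arc from $0$ gives $\sum_{C\ni j}\beta_C\le M_j$, so $\bar m_j(\sigma)\ge\sum_{C\text{ old}}\beta_C$. Put $t_j(\sigma)=m_j(\sigma)/\bar m_j(\sigma)\in[0,1]$, reading the ratio as $0$ if the denominator vanishes.

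\emph{Step 2: the mechanism.} Fix a probability vector $\mu^C$ on each $C\in\mathcal L$. When $j$ arrives after $\sigma$, it passes $t_j(\sigma)\beta_C\mu^C_j$ to the earliest member of each old set $C$, and it keeps the rest of $m_j(\sigma)$. The amount kept is
\[
t_j(\sigma)\Bigl(\bar m_j(\sigma)-\sum_{C\text{ old}}\beta_C\mu^C_j\Bigr),
\]
and the bracket is nonnegative. The mechanism is therefore nonnegative and satisfies SE and OIR.

Later, $j$ receives at most $\beta_C(1-\mu_j^C)$ through each set $C$ that was new at its arrival, and nothing else. Its reward never exceeds
\[
x_j=M_j-\sum_{C\ni j}\beta_C\mu^C_j\ \ge\ 0 .
\]
Since $x(N)=v(\pi^*)$, Lemma~\ref{lem:known}(ii) gives I4OA.

\emph{Step 3: fairness.} For distinct $i,j\in C$ and a uniformly random full sequence $\pi$, let
\[
Q^C_{ji}=\mathbb E\bigl[t_j(\pi_j)\,\mathbf 1\{i\text{ is the earliest member of }C\}\bigr].
\]
Each row sums to at most $1$, so we can choose diagonal entries that make $Q^C$ a stochastic matrix. Let $\mu^C$ be a stationary distribution of it. The expected net transfer to $i$ through $C$ is
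\[
\beta_C\Bigl(\sum_{j\ne i}\mu^C_jQ^C_{ji}-\mu^C_i\sum_{j\ne i}Q^C_{ij}\Bigr)=0 .
\]
Every agent's expected reward thus equals its expected marginal contribution.

\emph{Step 4: computation.} Fix $j$. For $X\subseteq N\setminus\{j\}$, let $I_X$ indicate that $j$ precedes all of $X$. Sorting the weights $a_{ij}$ writes $m_j(\pi_j)$ as a linear combination of $O(n)$ such indicators. The sets of $\mathcal L$ that contain $j$ form a chain, so the same is true of $1/\bar m_j(\pi_j)$, with $1/0$ read as $0$. Since $I_XI_Y=I_{X\cup Y}$, the ratio $t_j(\pi_j)$ is an explicit combination of $O(n^2)$ indicators.

Consider the event that $I_X=1$ and that $i\ne j$ is the earliest member of a set $C\ni j$. It is impossible if $i\in X$. Otherwise it says that $i$ is first in $C\cup X$ and that $j$ is first in $X\cup\{j\}$. These two events are independent, so its probability is
\[
\frac1{|C\cup X|\,(|X|+1)} .
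\]
Hence each $Q^C$ is computable exactly in polynomial time, and linear programming finds $\mu^C$. A laminar family has fewer than $2n$ sets, so the whole computation is polynomial.
\end{proof}

\end{document}
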